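# Student's $t$-test for Gaussian scale mixture errors: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bakirov and Székely showed that, for independent centered normal errors with arbitrary variances, the tail of Student's statistic is largest when the nonzero variances are equal. This determines the exact critical values of the $t$-test for Gaussian scale mixtures. We give a short proof for all sample sizes and all thresholds. It compares a maximizer with two nearby points through a determinant that never has to be evaluated. We then give an elementary proof that the limiting cdf $\Phi^G$ agrees with the normal cdf at $a>0$ if and only if $a\ge\sqrt3$.

## 1. Introduction

How much of Student's test survives when the errors are not normal? Efron [4] studied this question for symmetric errors, and Bakirov [1] for observations that are not identically distributed. For scale mixtures of normal laws the exact answer is Theorem 3.1 of Székely [8], who refers to joint work with Bakirov [2] for the proof. The result has since become a basis for inference with few heterogeneous clusters; see Ibragimov and Müller [6] and Lau and Li [7].

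Let $Z_1,Z_2,\ldots$ be independent standard normal variables, let $n\ge 2$, and suppose that we observe
$$X_i=\mu+s_iZ_i,\qquad i=1,\ldots,n.$$
The random scales $s_i\ge0$ are not all zero, and their vector is independent of $(Z_1,\ldots,Z_n)$. For a nonzero $\sigma\in[0,\infty)^n$ put
$$R(\sigma)=\frac{\sigma_1Z_1+\cdots+\sigma_nZ_n}{\sqrt{\sigma_1^2Z_1^2+\cdots+\sigma_n^2Z_n^2}},$$
and define
$$1-t^G_{n-1}(a):=\sup_\sigma P\{R(\sigma)>a\},\qquad a\ge0. \tag{1.1}$$
The inequality is strict, as in definition (1.2) of [8]; this matters only at $a=1$.

Student's statistic satisfies $T_n^2=(n-1)R^2/(n-R^2)$ with $R=R(s_1,\ldots,s_n)$. Conditioning on the scales, we see that for $x\ge 0$ the sharp upper bound for $P\{|T_n|>x\}$ is $2(1-t^G_{n-1}(a))$, where $a^2=nx^2/(n-1+x^2)$. The problem is therefore to compute (1.1).

The closest earlier proof is that of [2], which I describe from memory, not having its text at hand. It writes the event as an inequality for a quadratic form, computes the characteristic polynomial, locates its roots, and derives an integral formula for the probability. The integral is then maximized over the unbounded surface $\sum x_i/(1+x_i)=a^2$, two coordinates at a time. An explicit polynomial and integral of this kind can be seen, for a related statistic, in Lemma 4.1 of [7].

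The plan of fixing the exceptional eigenvalue and using convexity in a pair of variances should be credited to [2], and we keep it. The simplification is that the plan can be carried out without the computations.

* The maximizer is chosen on a compact simplex before any normalization and is then perturbed only locally. No surface has to be parametrized, and there are no endpoints or limits at infinity to examine.
* The characteristic polynomial is never computed. The law of inertia gives the signs of its roots, linearity of the determinant in each row gives the perturbation, and the trace and determinant give strictness.
* The integral formula takes one line in polar coordinates. This is Craig's representation [3] of the normal tail.

Treating a symmetric multiaffine function through the sum and product of two variables is a classical device; compare Hoeffding [5].

Section 2 contains the whole proof of the theorem. Section 3 derives the threshold $\sqrt3$, which is stated in [8] without a detailed proof.

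## 2. Gaussian scale mixture errors: the least favorable scales

Write $R_k=(Z_1+\cdots+Z_k)/\sqrt{Z_1^2+\cdots+Z_k^2}$, and let $t_\nu$ be a Student variable with $\nu$ degrees of freedom.

**Theorem 2.1** (Bakirov and Székely)**.** *Let $n\ge2$. The function $t^G_{n-1}(a)$ equals $1/2$ for $0\le a<1$, equals $3/4$ at $a=1$, and equals $1$ for $a\ge\sqrt n$. If $1<a<\sqrt n$, then*
$$1-t^G_{n-1}(a)=\max_{1\le k\le n}P\{R_k\ge a\}=\max_{a^2<k\le n}P\left\{t_{k-1}>\sqrt{\frac{a^2(k-1)}{k-a^2}}\right\}. \tag{2.1}$$

*Proof.* We begin with Craig's formula. Let $Z,Z'$ be independent standard normal variables, and put $C=Z'/Z$ and $W=1+C^2$. The standard Cauchy variable $C$ depends only on the polar angle of $(Z,Z')$. It is thus independent of $Z^2+Z'^2=WZ^2$, which is exponential with mean $2$. Hence
$$P\{Z^2>u\}=P\{Z^2+Z'^2>Wu\}=Ee^{-Wu/2},\qquad u\ge0. \tag{2.2}$$
Averaging over $u$ gives, for $\lambda_2,\ldots,\lambda_k>0$,
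$$P\Big\{Z_1^2>\sum_{j=2}^k\lambda_jZ_j^2\Big\}=E\prod_{j=2}^k(1+\lambda_jW)^{-1/2}. \tag{2.3}$$

*Choice of a maximizer.* Let $1<a<\sqrt n$ and $c=a^2$. In terms of the variances $v_i=\sigma_i^2$, we have to maximize
$$p(v):=2P\{R(\sigma)>a\}=P\Big\{c\sum v_iZ_i^2-\Big(\sum\sqrt{v_i}\,Z_i\Big)^2<0\Big\}.$$
The quadratic form has diagonal coefficients $(c-1)v_i$, not all zero, so it vanishes with probability zero. Consequently $P\{R(\sigma)=a\}=0$, and $p$ is continuous by bounded convergence. Since $p$ is unchanged by rescaling $v$, it attains its maximum on the simplex $\sum v_i=1$.

Fix a maximizer $v$ and discard its zero coordinates, so that $v\in(0,\infty)^k$ with $k\le n$. We have $p(v)\ge 2P\{R_n>a\}>0$, so the Cauchy–Schwarz inequality forces $k>c$.

For $u\in(0,\infty)^k$ put $U=\operatorname{diag}(u)$. The form defining $p(u)$ has matrix $U^{1/2}BU^{1/2}$, where $B=cI-\mathbf 1\mathbf 1^{\mathsf T}$ has eigenvalues $c-k,c,\ldots,c$. By Sylvester's law of inertia, the eigenvalues of the form satisfy $\lambda_1<0<\lambda_2,\ldots,\lambda_k$. Thus
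$$D_u(s):=\det(I+sUB)=\prod_{j=1}^k(1+s\lambda_j)$$
vanishes at $s=1$ exactly when $\lambda_1=-1$. Diagonalizing the form and applying (2.3), we obtain
$$p(u)=E\left[\left(\frac{D_u(W)}{1-W}\right)^{-1/2}\right]\qquad\text{whenever } D_u(1)=0. \tag{2.4}$$
Rescale the maximizer $v$ so that $D_v(1)=0$.

*The coordinates of $v$ are equal.* Suppose, say, that $v_1\ne v_2$. The determinant $D_v(s)$ is symmetric in the $v_i$. It is also affine in each of them, because $v_i$ occurs only in row $i$. Therefore
$$D_v(s)=\alpha(s)+\beta(s)(v_1+v_2)+\gamma(s)v_1v_2,$$
where $\alpha,\beta,\gamma$ do not depend on $v_1,v_2$. Choose $(\delta,\varepsilon)\ne(0,0)$ with $\beta(1)\delta+\gamma(1)\varepsilon=0$. Since $v_1,v_2$ are positive and distinct, we can take $(\delta,\varepsilon)$ so small that each of the two quadratics
$$z^2-(v_1+v_2\pm\delta)z+(v_1v_2\pm\varepsilon)$$
has two positive roots. Putting these roots in place of $v_1,v_2$ gives vectors $v^+$ and $v^-$ with
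$$D_{v^+}(1)=D_{v^-}(1)=0,\qquad D_v=\tfrac12\,(D_{v^+}+D_{v^-}).$$

The coefficients of $s$ and $s^k$ in $D_u$ are $(c-1)\sum u_i$ and $\det B\prod u_i$. The vectors $v^\pm$ differ in the sum or in the product of their coordinates, so $D_{v^+}$ and $D_{v^-}$ are different polynomials. In particular $D_{v^+}(W)\ne D_{v^-}(W)$ almost surely. Now (2.4) and the strict convexity of $y^{-1/2}$ give
$$p(v)<\tfrac12\,\big(p(v^+)+p(v^-)\big),$$
which contradicts maximality. This proves the first equality in (2.1).

For the second equality, the indices $k\le c$ contribute zero. For $k>c$, a rotation taking $(Z_1+\cdots+Z_k)/\sqrt k$ to $Z_1$ shows that
$$P\{R_k^2>c\}=P\Big\{(k-c)Z_1^2>c\sum_{j=2}^kZ_j^2\Big\}=P\Big\{t_{k-1}^2>\frac{c(k-1)}{k-c}\Big\}.$$

*The other values of $a$.* For $a\ge\sqrt n$ the supremum in (1.1) is zero, by the Cauchy–Schwarz inequality. For $0\le a<1$ it is at most $1/2$ by symmetry, and $\sigma=(1,0,\ldots,0)$ attains this value.

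Finally, $P\{R(\sigma)>a\}$ increases to $P\{R(\sigma)>1\}$ as $a\downarrow1$. Interchanging the suprema over $a$ and $\sigma$, we get from (2.1)
$$1-t^G_{n-1}(1)=\max_{2\le k\le n}P\{t_{k-1}>1\}.$$
By (2.3), $2P\{t_{k-1}>1\}=E\big[(1+W/(k-1))^{-(k-1)/2}\big]$. Bernoulli's inequality shows that this is largest for $k=2$, and $P\{t_1>1\}=1/4$. □

**Remark 1.** For $1<a<\sqrt n$ the proof shows that *every* maximizer has equal nonzero scales. The comparison of $v$ with $v^\pm$ also works for any nonsingular symmetric matrix $B$ that has exactly one negative eigenvalue, has $B_{11}\ne0$, and is invariant under the exchange of the indices $1$ and $2$.

## 3. Equal scales: the threshold $\sqrt3$

Let $\Phi$ be the standard normal cdf and let $\Phi^G(a)=\lim_{n\to\infty}t^G_n(a)$. The limit exists because (1.1) is nondecreasing in $n$. Formula (2.2) also shows when the full sample size is the maximizing index in (2.1).

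**Corollary 1.** (i) *If $a>0$ and $3-2/n\le a^2<n$, then the maximum in (2.1) is attained at $k=n$. In particular, the classical $t$-test keeps its level under Gaussian scale mixture errors whenever $a\ge\sqrt3$.*

(ii) *For $a>0$, we have $\Phi^G(a)=\Phi(a)$ if and only if $a\ge\sqrt3$.*

*Proof.* Let $c=a^2>1$ and treat $k>c$ as a real variable. Averaging (2.2) over the law of $c\chi^2_{k-1}/(k-c)$ gives
$$g(k):=P\Big\{t_{k-1}^2>\frac{c(k-1)}{k-c}\Big\}=E\big[Y^{-(k-1)/2}\big],\qquad Y:=1+\frac{cW}{k-c}=\frac{k+cC^2}{k-c}.$$
Note that $g(k)\to2(1-\Phi(a))$ as $k\to\infty$. Differentiation yields
$$2g'(k)=E\left[Y^{-(k-1)/2}\left(\frac{k-1}{k-c}\cdot\frac{Y-1}{Y}-\log Y\right)\right]. \tag{3.1}$$
This is justified because the integrand in (3.1) is bounded, locally uniformly in $k$.

(i) Here $c\ge2$, so $k>2$. Since $\log Y\le(Y-1)/\sqrt Y$ for $Y\ge1$,
$$2g'(k)\ge E\left[(Y-1)Y^{-(k+1)/2}\left(\frac{k-1}{k-c}-\sqrt Y\right)\right].$$
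The factor $Y-1$ is proportional to $1+C^2$ and cancels the Cauchy density. The remaining weight $Y^{-(k+1)/2}$, as a function of $C$, is proportional to the density of $t_k/\sqrt c$. The right-hand side is therefore a positive multiple of
$$\frac{k-1}{k-c}-E\sqrt{\frac{k+t_k^2}{k-c}}\ \ge\ \frac{k-1}{k-c}-\sqrt{\frac{k(k-1)}{(k-2)(k-c)}},$$
where we used Jensen's inequality and $Et_k^2=k/(k-2)$. The last expression is nonnegative exactly when $k(k-c)\le(k-1)(k-2)$, that is, when $c\ge3-2/k$. Hence $g$ is nondecreasing on $(c,n]$, which proves (i).

(ii) For $a\ge\sqrt3$, let $n\to\infty$ in (i). For $0<a\le1$, Theorem 2.1 gives $\Phi^G(a)<\Phi(a)$, since $\Phi(1)>3/4$.

Now let $1<c<3$. With $y=cW/(k-c)$, the inner bracket in (3.1) equals
$$\frac{c-1}{k-c}\cdot\frac{y}{1+y}-\int_0^y\frac{r\,dr}{(1+r)^2}.$$
After multiplication by $(k-c)^2$, it is at most $c^2W^2$ in absolute value and tends to $\tfrac12cW(c-2-cC^2)$ as $k\to\infty$. The factor $Y^{-(k-1)/2}$ tends to $e^{-cW/2}$, and for $k\ge5$ it satisfies
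$$Y^{-(k-1)/2}\le\big(1+W/(k-1)\big)^{-(k-1)/2}\le(1+W/4)^{-2}.$$
By bounded convergence,
$$(k-c)^2g'(k)\longrightarrow\frac c4\,E\big[We^{-cW/2}(c-2-cC^2)\big].$$
Again $W$ cancels the Cauchy density, and the remaining weight is proportional to the density of $Z/\sqrt c$. The limit is thus a positive multiple of $E(c-2-Z^2)=c-3<0$. So $g$ is eventually strictly decreasing, and $g(k)>2(1-\Phi(a))$ for all large integers $k$. By (2.1), $\Phi^G(a)<\Phi(a)$. □
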